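# Certifying Randomness from a Random Interval Graph: Five Vertices Suffice and Four Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomness of a series can be tested by joining consecutive observations into intervals and comparing their intersection graph with a random interval graph (RIG). Existing tests of this kind use the edge probability and the degree distribution, and it has not been known which features of the graph certify randomness. We give a sharp answer. A large interval graph whose five-vertex subgraphs occur with the frequencies of an RIG has all the subgraph frequencies of an RIG. In fact, the edge, triangle and four-clique frequencies, together with one explicit five-vertex statistic, are enough. Four vertices do not suffice, even when the whole limiting degree distribution is added. The characterization gives a distribution-free test, computable in quadratic time. It is consistent whenever the law of the intervals differs from its null law, and it detects local alternatives at the parametric rate. Applied to blocks, it detects every totally ergodic departure from randomness.

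## 1 Introduction

Much of statistical practice assumes that the observations are independent and identically distributed (i.i.d.). Gehlot and Laha (2025) proposed checking this assumption with a graph. Each pair $(Y_{2j-1},Y_{2j})$ spans an interval, and two intervals are adjacent when they meet. For continuous i.i.d. data this is the random interval graph (RIG) of Scheinerman (1988), whose law does not depend on the distribution of the data. Their RIG-EP test examines the edge probability and their RIG-DD test examines the degree distribution. Their simulations show power against several linear and nonlinear processes.

These two features can miss dependence. We construct below a smooth reversible Markov chain whose graph has the same limiting edge density and degree distribution as an RIG. Its subgraph frequencies on up to four vertices agree with those of an RIG as well. This raises two questions. Can finitely many counts in the graph certify randomness? If so, how large must the counted subgraphs be?

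Such questions have well-known answers for other structures. Edges and four-cycles characterize the Erdős–Rényi graph (Chung, Graham and Wilson, 1989), and Grübel (2026) derives a consistent test from this fact. Lovász and Szegedy (2011) study in general the graph limits that are determined by finitely many counts. For bivariate ranks, Hoeffding (1948) used patterns of five points to test independence. Four points suffice and three do not (Yanagimoto, 1970; Král' and Pikhurko, 2013). The resulting statistics are studied by Bergsma and Dassios (2014), Chan et al. (2020) and Baringhaus and Grübel (2026).

The results for ranks do not apply here, because they compare left endpoints with each other and right endpoints with each other. A graph records neither comparison, nor which of two disjoint intervals comes first. The endpoints of five intervals can be arranged in 945 ways, which give only 27 graphs. The limit theory of interval graphs is due to Diaconis, Holmes and Janson (2013). We know of no earlier characterization of the RIG by a finite number of subgraph frequencies.

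In this paper we show that the answer is exactly five vertices. As in the work on ranks, the idea is to express a squared discrepancy through small patterns. The difficulty is that the natural squared discrepancy is not a function of the graph. We find a corrected version that is, and we prove that the correction preserves positivity. Consistent rank tests of serial independence are already available (Skaug and Tjøstheim, 1993). What is new is that the unlabelled graph suffices, through four explicit statistics.

Section 2 proves the characterization and its sharpness. Section 3 constructs the test. Section 4 gives examples and Section 5 concludes. The integrals needed in Section 2 are evaluated in the Appendix.

## 2 Random Interval Graphs

Let $\mu$ be the law of a random interval $[L,R]$ whose endpoints have continuous cdfs $\ell$ and $r$. Let $G(k,\mu)$ be the intersection graph of $k$ independent intervals with law $\mu$, and let $q_k$ be the probability that it is complete. If $L=R$, we regard $L$ as coming first.

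Applying the map $(\ell+r)/2$ to all endpoints almost surely leaves the graph unchanged. We therefore assume that $\mu$ is *normalized*, meaning that $\ell(s)+r(s)=2s$ on $[0,1]$. The RIG corresponds to the law $\mu_0$ of the interval spanned by two independent uniform variables.

Throughout, $\int$ denotes an integral over $[0,1]$, $\iint$ an integral over $0<s<t<1$, and $\|\cdot\|$ the $L^2$ norm. Put
$$\theta=s(1-s),\qquad x=1-2s,\qquad u=t-s,$$
$$y(s)=\tfrac12P(L\le s<R),\qquad H(s,t)=P(s<L,\ R<t).$$
Then $\ell=s+y$ and $r=s-y$, and $y$ is Lipschitz with $y(0)=y(1)=0$. The function $H$ is continuous and determines $\mu$. Under $\mu_0$ we have $y=\theta$ and $H=u^2$, so we write
$$y=\theta+g,\qquad H=u^2+h.$$

Intervals meet pairwise exactly when the largest left endpoint lies in all of them. Hence
$$q_{k+1}=(k+1)\int(2y)^k\,d\ell=(k+1)2^k\int y^k. \tag{1}$$
For an RIG this gives
$$q_2=\tfrac23,\qquad q_3=\tfrac25,\qquad q_4=\tfrac8{35}. \tag{2}$$

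### 2.1 A five-vertex statistic

For functions $Z(s,t)$ and $\phi(s)$, write
$$\langle Z\rangle=\iint Z\,dr(s)\,d\ell(t),\qquad \mathcal T\phi(s,t)=u\{\phi(s)+\phi(t)\}-2\int_s^t\phi .$$
The operator $\mathcal T$ vanishes on affine functions, and $\mathcal T\theta=-u^3/3$. Define
$$\Lambda=\big\langle(3-u)H^2-6H(u^2+\mathcal Ty)\big\rangle+5\int\theta y-9\int\theta y^2+16\iint u\,y(s)y(t)\,ds\,dt. \tag{3}$$
Our statistic is
$$W=\Lambda-\tfrac{83}{540}-\int\{\Psi(y)-\Psi(\theta)\},\qquad \Psi(z)=\tfrac{11}5z-\tfrac{43}{30}z^2-\tfrac{163}{45}z^3-\tfrac{23}{30}z^4 .$$

None of the four terms of (3) is determined by the graph, but their sum is.

**Lemma 2.1.** *There is a function $w$ on unlabelled five-vertex graphs such that $W(\mu)=\mathbb E\,w(G(5,\mu))$ for every $\mu$.*

*Proof.* By (1), it suffices to prove this for $\Lambda$.

*Step 1: a kernel.* Each factor in (3) is an expectation over one random interval, and $ds=(d\ell+dr)/2$. Also,
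$$u^2+\mathcal Ty=\tfrac12(\pi_{LL}+\pi_{RR})+\pi_{RL},$$
where $\pi_{XY}$ is the probability that the $X$-endpoint of one interval and the $Y$-endpoint of an independent one lie in $(s,t)$ in that order.

Use a separate interval for each factor, and sum over the 120 ways of assigning five independent intervals. This gives $120\Lambda=\mathbb E\lambda$, where
$$\lambda=\lambda_0+5\lambda_1-9\lambda_2+16\lambda_3$$
is the following symmetric function of the order of the ten endpoints.

- $\lambda_0$ is a sum over triples of disjoint intervals. The *gap* of a triple runs from the end of its first interval to the start of its last. Suppose the other two intervals have $\nu$ and $\nu'$ endpoints in the gap. Among pairs of these endpoints, one from each interval, let $\sigma$ pairs have the same type, and let $\sigma'$ pairs have a right endpoint before a left one. The triple contributes
$$1_{\nu=2}(3-\nu'/2)+1_{\nu'=2}(3-\nu/2)-3\sigma-6\sigma'.$$
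- $\lambda_1$ and $\lambda_2$ are sums over endpoints. Suppose that, of the other four intervals, $i$ lie to the left of the endpoint, $j$ contain it and $k$ lie to its right. The respective contributions are
$$\tfrac j{16}\{(2i+j-1)(2k+j-1)-j+1\},\qquad \tfrac{j(j-1)}{32}\{(2i+j-2)(2k+j-2)-j+2\}.$$
- $\lambda_3$ comes from writing the last integral of (3) as $\int(\int_0^sy)(\int_s^1y)\,ds$. It is a sum over endpoints $e$ and ordered splittings of the other four intervals into two intersecting pairs. The contribution is $1/32$ times the number of endpoints of the first intersection before $e$, times the number of endpoints of the second intersection after $e$.

A symmetric function of the endpoint order is determined by its expectations under all $\mu$. To see this, mix five laws concentrated near five given intervals, and extract the coefficient of the product of the five weights.

*Step 2: $\lambda$ depends only on the interval order.* The *interval order* is the partial order in which $I<J$ means that $I$ lies entirely to the left of $J$.

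Write $\int_s^t=\int_0^1-\int_0^s-\int_t^1$, and expand (3) into iterated integrals of $d\ell$ and $dr$. Then $\Lambda$ is a linear combination of products of probabilities, with at most five intervals in each product. The events have the form $e_1<\dots<e_k$, or the form
$$e_1<\dots<e_k<\min_jL_j,\qquad \max_jR_j<e'_1<\dots<e'_m .$$
Here each $e$ or $e'$ is a prescribed endpoint of its own interval, and $j$ ranges over one or two further intervals. In the second form, $e_k$ is a right endpoint and $e_1'$ is a left endpoint.

Split each chain into maximal runs of endpoints of the same type. By exchangeability, dropping the order inside each run multiplies the probability by a constant. The remaining conditions each compare a left endpoint with a right endpoint, so they are determined by the interval order. By uniqueness in Step 1, so is $\lambda$. Since (3) is invariant under reflection of $[0,1]$, reversing the order does not change $\lambda$.

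*Step 3: passing to the graph.* Call a graph *ambiguous* if its interval order is not unique up to isomorphism and reversal.

Suppose an interval graph on at most five vertices is connected and has no universal vertex. Its complement is connected, since otherwise the graph would contain an induced four-cycle. We use the following theorem of Gallai (1967). If a comparability graph and its complement are connected, then it arises by substitution into a prime graph on at least four vertices. The prime graph has just two transitive orientations, which are mutually reverse, and all transitive orientations arise from these by substitution. Here the substituted parts have at most two vertices, so our graph is not ambiguous.

A universal vertex adds an isolated element to the order, and the components of a disconnected graph may be stacked in any sequence. Among connected interval graphs on at most four vertices, only the paw has an order that is not isomorphic to its reverse. The only ambiguous graph on at most four vertices is therefore $K_2+2K_1$. On five vertices there are six ambiguous graphs, each with two classes of orders.

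Table 1 lists them. In each word, the two occurrences of a digit are the endpoints of one interval. In all six cases the two values of $\lambda$ agree. ∎

**Table 1.** The six ambiguous graphs on five vertices.

| Graph | Endpoint order | $\lambda_0$ | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ | $\lambda$ |
|---|---|---|---|---|---|---|
| $K_2+3K_1$ | 1212 33 44 55 | −7 | 0 | 0 | 0 | −7 |
| | 33 1212 44 55 | −12 | 1 | 0 | 0 | −7 |
| $2K_2+K_1$ | 1212 55 3434 | −6 | 0 | 0 | 1/4 | −2 |
| | 1212 3434 55 | −7 | 1 | 0 | 0 | −2 |
| $K_3+2K_1$ | 44 123123 55 | −6 | 3 | 1/2 | 0 | 9/2 |
| | 123123 44 55 | −3 | 3/2 | 0 | 0 | 9/2 |
| $P_3+2K_1$ | 44 122331 55 | −12 | 2 | 0 | 0 | −2 |
| | 122331 44 55 | −7 | 1 | 0 | 0 | −2 |
| paw $+\,K_1$ | 55 1 22 3434 1 | −3 | 5/2 | 0 | 0 | 19/2 |
| | 55 1 3434 22 1 | −1 | 3 | 1/2 | 0 | 19/2 |
| cone over $K_2+2K_1$ | 1 44 2323 55 1 | 6 | 3 | 1/2 | 0 | 33/2 |
| | 1 2323 44 55 1 | 0 | 5/2 | 0 | 1/4 | 33/2 |

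### 2.2 Five vertices suffice

Suppose that $\int g=0$, which is equivalent to $q_2=2/3$. Put
$$N=\int g^2,\qquad a=3\int xg,\qquad f=g-ax .$$
Then $f$ is orthogonal to $1$ and $x$, and $N=\|f\|^2+a^2/3$.

For $\phi$ with mean zero, let
$$\phi_1(s)=\int_0^s\phi,\qquad \phi_2(s)=\tfrac12\int|s-t|\,\phi(t)\,dt,$$
so that $\phi_2'=\phi_1$. The functions $g_1,f_1,f_2$ vanish at $0$ and $1$, and
$$g_1=f_1+a\theta,\qquad g_2=f_2-\tfrac a{12}x(1+2\theta),\qquad \int g_2=\int f_2=-\tfrac12\int\theta f. \tag{4}$$
We often use $\theta'=x$ and $x^2=1-4\theta$.

**Lemma 2.2.** *For every $\mu$, the expansion of $W$ in $(g,h)$ has no constant or linear term. If $\int g=0$, then*
$$W=\langle(1-u)h^2\rangle+2\big\langle(h-\tfrac32\mathcal Tg)^2\big\rangle+Q(f)+C(g)+90N\!\int\! f_2+\tfrac{23}{30}\!\int\! g^4-\tfrac{45}4N^2, \tag{5}$$
*where, with $\gamma=\frac{73}{45}+\frac{136}{15}\theta$,*
$$Q(f)=\int\Big\{\big(\tfrac{14}{15}+\tfrac{71}{30}\theta+\tfrac{81}{10}\theta^2\big)f^2+(2-96\theta)f_1^2+180f_2^2\Big\}-360\Big(\int f_2\Big)^2,$$
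$$C(g)=\int g^2(\gamma g-27xg_1-42g_2).$$

*Proof.* We have $u^2+\mathcal Ty=u^2-u^3/3+\mathcal Tg$. The first integrand in (3) therefore equals
$$(1-u)h^2+2(h-\tfrac32\mathcal Tg)^2-3u^4+u^5-6u^2\mathcal Tg-\tfrac92(\mathcal Tg)^2 .$$
Insert the formulas (A1)–(A6) of the Appendix. The constant terms add to $83/540$. The linear terms add to
$$\tfrac1{15}\int(33-43\theta-163\theta^2-46\theta^3)g=\int\Psi'(\theta)g.$$
Neither computation uses $\int g=0$, so the first assertion follows.

The rest of $-\int\{\Psi(y)-\Psi(\theta)\}$ is
$$\int\Big\{\big(\tfrac{43}{30}+\tfrac{163}{15}\theta+\tfrac{23}5\theta^2\big)g^2+\big(\tfrac{163}{45}+\tfrac{46}{15}\theta\big)g^3+\tfrac{23}{30}g^4\Big\}.$$
Apart from the two squares and the contribution of (A4), the quadratic terms of $W$ add to
$$B(g)=\int\{\rho g^2-(4+24\theta)g_1^2-144g_2^2\}+\tfrac13a^2,\qquad \rho=\tfrac{14}{15}+\tfrac{58}{15}\theta+\tfrac{18}5\theta^2 .$$
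Since $(\rho x)'=2-16\theta-36\theta^2$, the associated bilinear form satisfies
$$B(x,\phi)=\int\phi_1\{-(\rho x)'-(4+24\theta)\theta-12(\theta+\theta^2)+2\}=0$$
for every $\phi$ with mean zero. Hence $B(g)=B(f)$. Adding $-9/2$ times the quadratic part of (A4) gives $Q(f)$. The cubic and quartic terms add to the last four terms of (5). ∎

The next lemma bounds the size of $g$ using only edges and triangles.

**Lemma 2.3.** *If $q_2=2/3$ and $q_3=2/5$, then*
$$g\ge-\min(\theta,\tfrac16),\qquad N\le a^2+\|f\|^2\le\tfrac1{240}.$$

*Proof.* Since $y\ge0$, we have $g\ge-\theta$. Also $g=y^2-r(1-\ell)$, and for two independent intervals
$$r(s)(1-\ell(s))\le P(R_1<L_2)=\tfrac16 .$$
This proves the first claim.

By (1), $\int g=0$ and $\int\theta g=-N/2$, so $\int x^2g=2N$. The function $m=\min(s,1-s)-y$ is nonnegative, and
$$\int m=\tfrac1{12},\qquad \int xm=-\tfrac a3,\qquad \int x^2m=\tfrac1{120}-2N.$$
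The Cauchy–Schwarz inequality gives $\frac43a^2+2N\le\frac1{120}$. Substituting $N=\|f\|^2+a^2/3$ finishes the proof. ∎

We can now prove the main result.

**Theorem 2.4.** *If $\mu$ satisfies (2), then*
$$W(\mu)\ \ge\ \langle(1-u)h^2\rangle+\tfrac1{50}\|f\|^2+8a^2N. \tag{6}$$
*Consequently, the following are equivalent for a normalized law $\mu$.*

1. *$\mu=\mu_0$.*
2. *$G(5,\mu)$ has the law of the RIG on five vertices.*
3. *The three equations (2) hold and $W(\mu)=0$.*

*Proof.* By (1) and (2),
$$\int\theta f=-\tfrac N2,\qquad \int\theta^2f=-\int(\theta+g/3)g^2\le0.$$
The inequality holds because $\theta+g/3=(2\theta+y)/3\ge0$. Hence
$$\int x^2f=2N,\qquad \int x^4f\le4N,\qquad \int f_2=N/4. \tag{7}$$
Since $\int f_2^2\ge(\int f_2)^2$, it follows that
$$180\int f_2^2-360\Big(\int f_2\Big)^2+90N\int f_2-\tfrac{45}4N^2\ \ge\ \big(-\tfrac{45}4+\tfrac{45}2-\tfrac{45}4\big)N^2=0 .$$
We discard these terms from (5), together with the second square and the term in $\int g^4$.

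*The cubic term.* Put $Z=27xf_1+42f_2$. By (4),
$$-27xg_1-42g_2=-Z+ax(\tfrac72-20\theta).$$
Integration by parts gives
$$\int xfZ=12\int xf_1^2,\qquad \int x^2Z=\tfrac{17}4\int x^4f.$$
Substitute $g=f+ax$ in $C(g)$. The terms in $a^3$ vanish by symmetry, leaving
$$C(g)=\int f^2\Big\{\gamma g+ax\big(\tfrac{607}{90}-\tfrac{28}{15}\theta\big)-Z\Big\}-24a\int xf_1^2+a^2\int\big(\tfrac{26}3x^2-\tfrac{21}{20}x^4\big)f .$$
By (7), the last term is at least $(\frac{52}3-\frac{21}5)a^2N\ge13a^2N$.

*The terms in $f_1^2$.* Their total coefficient is $2-96\theta-24ax$. This is at least $-24$, because $\theta\le1/4$ and $|a|\le1/15$.

Let $b_k$ be the coefficients of $f_1$ in the orthonormal Legendre basis of $[0,1]$. Then $b_0=0$ and $\int\theta f^2=\sum k(k+1)b_k^2$. Thus
$$12\int f_1^2\le\int\theta f^2+10b_1^2+6b_2^2.$$
Integration by parts and $\|\theta x-x/10\|^2=1/700$ give
$$b_1^2=3\Big(\int\theta f\Big)^2,\qquad b_2^2=5\Big(\int(\theta x-\tfrac x{10})f\Big)^2\le\tfrac1{140}\|f\|^2 .$$
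Therefore
$$24\int f_1^2\le2\int\theta f^2+\tfrac3{35}\|f\|^2+60\Big(\int\theta f\Big)^2 . \tag{8}$$
By Lemma 2.3, the last term is $15N^2\le\frac1{16}\|f\|^2+5a^2N$.

Collecting these estimates, we obtain
$$W\ge\langle(1-u)h^2\rangle+8a^2N+\int(D_1+D_2)f^2,$$
where
$$D_1=\tfrac{14}{15}-\tfrac3{35}-\tfrac1{16}+\tfrac{11}{30}\theta+\tfrac{81}{10}\theta^2+\gamma g,\qquad D_2=ax\big(\tfrac{607}{90}-\tfrac{28}{15}\theta\big)-Z .$$

*A lower bound for $D_1$.* Replace $g$ by its lower bound $-\min(\theta,1/6)$. The result decreases in $\theta$ on $[0,1/6]$ and increases on $[1/6,1/4]$. Hence
$$D_1\ge\tfrac{14}{15}-\tfrac3{35}-\tfrac1{16}-\tfrac{17}{72}>0.549 .$$

*An upper bound for $|D_2|$.* The values $f_1(s)$ and $f_2(s)$ are the inner products of $f$ with $t\mapsto1_{t<s}$ and $t\mapsto(s-t)_+$. Project these two functions onto the orthogonal complement of the affine functions. The projections have squared norms $\theta(1-3\theta)$ and $\theta^3/3$, and inner product $\theta^2x/2$. Thus
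$$Z^2\le(729\theta-3969\theta^2+4800\theta^3)\|f\|^2.$$
Since $(607/90)^2<46$, the Cauchy–Schwarz inequality gives
$$D_2^2\le(a^2+\|f\|^2)(46+545\theta-3969\theta^2+4800\theta^3).$$
The cubic is concave on $[0,1/4]$. Its tangent at $0.08$ is $66.656+2.12(\theta-0.08)$, so it stays below $67.1$. By Lemma 2.3,
$$|D_2|\le\sqrt{67.1/240}<0.529.$$
Hence $D_1+D_2\ge1/50$, which proves (6).

*The equivalences.* Clearly statement 1 implies statement 2. Statement 2 implies statement 3 by Lemmas 2.1 and 2.2. Under statement 3, inequality (6) gives $f=0$ and $a^4=0$, so $g=0$. Then $dr\,d\ell=4s(1-t)\,ds\,dt$, and (6) gives $h=0$. Thus $\mu=\mu_0$. ∎

The theorem also applies to graphs that come from no random model.

**Corollary 2.5.** *Let $G_n$ be interval graphs whose orders tend to infinity. If their induced five-vertex subgraph frequencies converge to those of an RIG, then so do their subgraph frequencies of every size.*

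*Proof.* By Theorem 3.1 of Diaconis, Holmes and Janson (2013), every subsequential limit of the frequencies is the family of laws of $G(k,\mu)$, $k\ge1$, for some normalized $\mu$. Theorem 2.4 gives $\mu=\mu_0$. ∎

### 2.3 Four vertices do not suffice

The proof below uses the implicit function theorem, as Král' and Pikhurko (2013) do for permutations.

**Theorem 2.6.** *There are smooth symmetric copula densities $c\not\equiv1$, uniformly as close to $1$ as desired, with the following property. For the stationary reversible Markov chain with transition density $c$, the limiting degree distribution of the graph and all its limiting subgraph frequencies on at most four vertices are those of an RIG.*

*Proof.* Use the coordinates $A=L^2$ and $B=(1-R)^2$. Under $\mu_0$, the pair $(A,B)$ has density $1/(2\sqrt{AB})$ on the region $\sqrt A+\sqrt B<1$. Let
$$\mathcal D=\partial_A\partial_B(\partial_A-\partial_B).$$
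Add $\partial_A\partial_B\mathcal D\chi$ to the density, where $\chi$ is small, smooth and compactly supported inside the region. Call the resulting law $\mu$.

The perturbation integrates to zero against every function of the form
$$\psi(A),\quad \psi(B),\quad A\psi(B),\quad \psi(A)B,\quad \psi(A+B).$$
In particular, the marginals are unchanged. An interval therefore meets an independent one with probability $1-A-B$, and the law of this probability is unchanged too.

By inclusion–exclusion, the law of $G(4,\mu)$ is determined by the probabilities that all relations of a given partial order hold among four intervals. Call an element *intermediate* if it has an element below it and an element above it. There are four cases.

- With no intermediate element, the probability depends only on the marginals.
- With one, integrating out the other three leaves the expectation of some $A\psi(B)$ or $\psi(A)B$, where $\psi$ depends only on the marginals.
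- For a chain of four, the probability is $\mathbb E[A_1B_21_{R_1<L_2}]$. It depends only on the $B$-marginal of $A\,d\mu$ and the $A$-marginal of $B\,d\mu$.
- For two intermediate elements that are unrelated, it is the integral of $(H_0+\mathcal D\chi)^2\,dA\,dB$ over the region, where $H_0=(1-\sqrt A-\sqrt B)^2$.

Only the last probability can change. It changes by
$$-2\int\chi\,\mathcal DH_0\,dA\,dB+\int(\mathcal D\chi)^2\,dA\,dB,\qquad \mathcal DH_0=\frac{A-B}{4(AB)^{3/2}} .$$
Choose $\chi_1\ne0$ symmetric in $(A,B)$, so that it is orthogonal to $\mathcal DH_0$. Choose $\chi_2$ not orthogonal to $\mathcal DH_0$. By the implicit function theorem, the change vanishes along a curve $\chi=\varepsilon\chi_1+O(\varepsilon^2)\chi_2$. For small $\varepsilon\ne0$ we have $\mu\ne\mu_0$, since a nonzero differential operator with constant coefficients is injective on compactly supported functions.

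Let $c$ be half the density of $(L,R)$, extended symmetrically to the unit square. It is a copula density because $\mu$ is normalized. It is bounded away from zero, so the chain is mixing. By the ergodic theorem, the empirical law of the intervals converges weakly to $\mu$ almost surely. Since the marginals of $\mu$ are continuous, the subgraph frequencies and the distribution of the degrees divided by $n$ converge to those of $\mu$. ∎

## 3 Test for Randomness

Theorem 2.4 reduces a complete test to four statistics. We first treat a single graph and then graphs built from blocks.

### 3.1 The five-vertex test

**Algorithm 1.** The input is $Y_1,\dots,Y_{2n}$ and a level $\alpha$.

1. Form the $n$ intervals and rank their $2n$ endpoints, putting left endpoints first in ties.
2. Spread the endpoint of rank $i$ uniformly over $((i-1)/2n,\ i/2n)$, independently for the two ends of each interval. Let $\hat\mu_n$ be the average of the $n$ resulting laws.
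3. Compute the four statistics
$$q_2(\hat\mu_n)-\tfrac23,\qquad q_3(\hat\mu_n)-\tfrac25,\qquad q_4(\hat\mu_n)-\tfrac8{35},\qquad W(\hat\mu_n).$$
4. Reject randomness if any of their absolute values exceeds its $(1-\alpha/4)$-quantile under i.i.d. uniform data.

The law $\hat\mu_n$ is normalized. Sampling from it amounts to sampling vertices with replacement, with repeated vertices adjacent. By Lemma 2.1, all four statistics are therefore V-statistics of the unlabelled graph.

On each pair of rank cells, the integrands in (3) are polynomials of bounded degree whose coefficients come from cumulative counts. The statistics can thus be computed in $O(n^2)$ operations.

**Theorem 3.1.** *The test has level at most $\alpha$ for every $n$ and every continuous i.i.d. sequence. It also has the following properties.*

*(a) Let $(Y_t)$ be stationary with a continuous marginal, and let the sequence of pairs $(Y_{2j-1},Y_{2j})$ be ergodic with copula $\mathsf C$. Unless*
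$$\mathsf C(s,t)+\mathsf C(t,s)=2st\quad\text{for all }s,t, \tag{9}$$
*the test almost surely rejects for all large $n$. If the pairs are i.i.d. and (9) holds, no test based on the graph has power above its level.*

*(b) Let the pairs be i.i.d. with copula density $1+\varepsilon_n\varphi$, where $\varphi\neq0$ is bounded and symmetric and $\varepsilon_n\to0$. If $n\varepsilon_n^2\to\infty$, the power tends to one. If $n\varepsilon_n^2$ is bounded, the power of no test of level $\alpha<1$ tends to one.*

*Proof.* The level follows from the union bound, since the null law of the graph is distribution-free. The critical values tend to zero.

(a) After the probability integral transform, the law $\mu$ of an interval is normalized. It equals $\mu_0$ exactly when (9) holds. By the ergodic theorem, the four statistics converge almost surely to their values at $\mu$. If $\mu\ne\mu_0$, Theorem 2.4 shows that one of these limits is nonzero. If the pairs are i.i.d. and $\mu=\mu_0$, the graph has exactly its null law.

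(b) Write $\mu_\varepsilon$ for the law of an interval. Then $g=\varepsilon g^*$ and $h=\varepsilon h^*$, with $h^*\ne0$. Lemma 2.2 gives $W(\mu_\varepsilon)=O(\varepsilon^2)$ for every admissible $\varphi$.

Consider the first Hoeffding projection of the kernel of $W$ under the null hypothesis, as a symmetric function of a pair. It is orthogonal to all bounded symmetric functions with zero marginals, so it has the form $\xi(s)+\xi(t)$. Since $W$ vanishes whenever the two endpoints are i.i.d., $\xi$ is constant. Thus the kernel is degenerate, and the critical value for $W$ is $O(1/n)$. The other three critical values are $O(n^{-1/2})$.

Suppose $\int\theta^kg^*\neq0$ for some $k\in\{0,1,2\}$. By (1), $q_{k+2}$ moves by order $\varepsilon_n$, and the corresponding statistic detects this.

Otherwise (4) and (8) give $Q(f^*)\ge0$. By (5), $W(\mu_\varepsilon)=\omega\varepsilon^2+O(|\varepsilon|^3)$, where
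$$\omega\ge4\iint s(1-t)(1-u)\,h^{*2}\,ds\,dt>0.$$
Under $\mu_\varepsilon$, the first projection is within $O(|\varepsilon|)$ of a constant. Hence $W(\hat\mu_n)$ has bias $O(1/n)$ and variance $O(\varepsilon_n^2/n+1/n^2)$. It follows that $W(\hat\mu_n)/\varepsilon_n^2\to\omega$ in probability, so the power tends to one.

When $n\varepsilon_n^2$ is bounded, the null and alternative laws are mutually contiguous. This gives the last claim. ∎

For a reversible process, (9) says that $Y_1$ and $Y_2$ are independent.

### 3.2 Dependence at all lags

For each $k\ge1$, fix a Borel injection $\mathbb R^k\to\mathbb R$, and use it to encode successive disjoint blocks of $k$ observations. Apply Algorithm 1 to the codes at level $\alpha2^{-k}$, for every $k$ for which there are at least two blocks. Reject if any of these tests rejects.

A stationary process is *totally ergodic* if every power of the shift is ergodic. All mixing processes have this property.

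**Theorem 3.2.** *The combined test has level at most $\alpha$. For every totally ergodic process with a continuous marginal that is not i.i.d., it almost surely rejects for all large sample sizes.*

*Proof.* The level follows from the union bound. By Theorem 3.1(a), it suffices to show that the process is i.i.d. if the codes satisfy (9) for every $k$.

Let $U_j$ and $V_j$ be bounded centred functions of $(Y_{j+1},\dots,Y_{j+m})$, the same functions for every $j$. For $k\ge m$, apply $U$ to the last $m$ entries of a block and $V$ to its first $m$ entries. Both are Borel functions of the code. Then (9) and stationarity give
$$\mathbb E[U_0V_m]+\mathbb E[V_0U_{2k-m}]=0.$$
Average over $k$. The average of the second term tends to zero by the mean ergodic theorem for the square of the shift. Thus $\mathbb E[U_0V_m]=0$. Adjacent blocks of every length are therefore independent, and the process is i.i.d. ∎

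## 4 Examples

The following exact calculations show the roles of the different statistics.

**Example 4.1.** Let $p_1=x$ and $p_2=1-6\theta$. Consider the Markov chain with transition density
$$1+\varepsilon\{p_1(s)p_1(t)-7p_2(s)p_2(t)\},\qquad 0<\varepsilon<\tfrac18.$$
Its lag-one correlation is $\varepsilon/3$. Here $g=-\varepsilon\theta^2(1-7x^2)$ has mean zero, so $q_2$ is exactly $2/3$. However,
$$q_3=\tfrac25-\tfrac4{105}\varepsilon+O(\varepsilon^2).$$
For small $\varepsilon$, triangles reveal the dependence that edges miss.

**Example 4.2.** For the chains of Theorem 2.6 we have $g=0$. Cliques of every size therefore have their null frequencies, in addition to the degree distribution and all four-vertex subgraphs. Formula (5) gives
$$W=4\iint s(1-t)(3-u)\,h^2\,ds\,dt>0,$$
so the five-vertex test detects these chains.

## 5 Conclusion

Among interval graphs, the RIG is characterized by its subgraphs on five vertices, and five is the smallest possible number. The edge probability and the degree distribution do not characterize it, even together with all four-vertex counts. The characterization yields a distribution-free test that sees every change in the law of the intervals, and its block version sees every totally ergodic departure from randomness. The power results here are asymptotic. We have not compared the tests by simulation.

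## Appendix: The Integrals in Lemma 2.2

Assume $\int g=0$. This assumption is not needed for the constant and linear terms. The formulas are as follows.

$$\langle u^4\rangle=\tfrac1{420}-\tfrac25\int(1-5\theta+5\theta^2)g-\tfrac13a^2. \tag{A1}$$

$$\langle u^5\rangle=\tfrac1{756}-\tfrac13\int(1-6\theta+9\theta^2-2\theta^3)g+120\int g_2^2-\tfrac56a^2. \tag{A2}$$

$$\begin{aligned}\langle u^2\mathcal Tg\rangle={}&\int\big(\tfrac15\theta-\tfrac{17}{15}\theta^2+\tfrac{28}{45}\theta^3\big)g-\tfrac1{36}a^2-2\int g^2g_2\\&+\int\big\{\tfrac1{12}(1-4\theta+2\theta^2)g^2-2(1-2\theta)g_1^2+44g_2^2\big\}.\end{aligned} \tag{A3}$$

$$\begin{aligned}\langle(\mathcal Tg)^2\rangle={}&\int\big\{\tfrac13\theta(1-3\theta)f^2+(16\theta-\tfrac43)f_1^2-72f_2^2\big\}+80\Big(\int f_2\Big)^2\\&+\int g^2\big\{\tfrac49(1-3\theta)g+6xg_1+12g_2\big\}-20N\int g_2+\tfrac52N^2.\end{aligned} \tag{A4}$$

$$\int(5\theta y-9\theta y^2)=\tfrac16-\tfrac9{140}+\int(5\theta-18\theta^2)g-9\int\theta g^2. \tag{A5}$$

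$$16\iint u\,y(s)y(t)=\tfrac2{35}+\int\big(\tfrac43-\tfrac83\theta-\tfrac83\theta^2\big)g-16\int g_1^2. \tag{A6}$$

Formula (A5) is immediate. Formula (A6) follows from
$$\int|s-t|\theta(t)\,dt=\tfrac1{12}-\tfrac16(\theta+\theta^2),\qquad \iint u\,g(s)g(t)=-\int g_1^2.$$

For the others, write $\bar s=1-s$ and $\bar t=1-t$, so that
$$dr(s)\,d\ell(t)=(2s-g'(s))(2\bar t+g'(t))\,ds\,dt.$$
Put
$$\kappa=g_2(1)=-g_2(0)=\tfrac a{12},\qquad K=g_2+\kappa,\qquad K_1(t)=\int_0^tK.$$
Integration by parts gives $\int g_1K_1=\kappa^2-\int g_2^2$.

The *mirror image* of a term is obtained by reflecting $[0,1]$. Reflection exchanges $s$ and $\bar s$, changes the signs of $x$, $g_1$ and $\kappa$, and preserves $g$ and $g_2$.

**Proof of (A1) and (A2).** Integration by parts gives
$$\langle u^k\rangle=\frac{4\,k!}{(k+4)!}-\frac2{k+1}\int(s^{k+1}+\bar s^{k+1})g+k(k-1)\iint u^{k-2}g(s)g(t).$$
For $k=4$ the last integral is $-(\int sg)^2=-a^2/36$. For $k=5$ it is $-6\int g_1K_1=6\int g_2^2-6\kappa^2$.

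**Proof of (A3).** In the linear part $4\iint s\bar t\,u^2\mathcal Tg$, the coefficient of $g(s)$ is
$$\tfrac15(s\bar s^5+\bar ss^5)-\tfrac13(s^4\bar s^2+s^2\bar s^4)-\tfrac49s^3\bar s^3.$$
This is the stated polynomial in $\theta$.

Put $\Delta=g_1(t)-g_1(s)$. Then $\mathcal Tg=ug(s)+S$, where $S=ug(t)-2\Delta$ and $\partial_sS=2g(s)-g(t)$. Integrating by parts in $s$ and using $g(0)=0$, we find
$$J(t):=\int_0^tu^2(\mathcal Tg)g'(s)\,ds=-\tfrac12\int_0^tu^2g(s)^2ds+6gK_1-4g_1K+2\int_0^tg_1^2 .$$
The quadratic part is the sum of
$$-2\int\bar tJ=\tfrac1{12}\int\bar s^4g^2-2\int\bar s^2g_1^2+10\int K^2+12\int g_2^2-12\kappa^2$$
and its mirror image.

The cubic part is $-\int Jg'=\int gJ'$, where
$$J'=-\int_0^tu\,g(s)^2ds+6g'K_1+2gK-2g_1^2.$$
It equals $-\int g^2(g_2-\kappa)-\int g^2K=-2\int g^2g_2$.

**Proof of (A4).** The quadratic part is $4\iint s\bar t(\mathcal Tf)^2$. With $\delta=f_1(t)-f_1(s)$,
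$$(\mathcal Tf)^2=u^2\{f(s)^2+f(t)^2\}+2u^2f(s)f(t)+2u(\partial_s-\partial_t)\delta^2+4\delta^2 .$$
The first term contributes $\frac13\int\theta(1-3\theta)f^2$.

Let $f_3,f_4$ be the next two primitives of $f_2$, both vanishing at $0$. The second term contributes
$$8\int f\,(2\theta f_3-6\bar sf_4)=8\int f_2\,(2\theta f_3-6\bar sf_4)''=-24\int f_2^2+32\Big(\int f_2\Big)^2.$$
After integration by parts, the last two terms contribute
$$\iint\delta^2\{32s\bar t-8u(1-u)\}=\int(16\theta-\tfrac43)f_1^2-48\int f_2^2+48\Big(\int f_2\Big)^2.$$
Here we used that the integrals of $f_1(s)f_1(t)$ over $s<t$, against the weights $2s\bar t$, $u$ and $u^2$, are respectively $\int f_2^2-(\int f_2)^2$, $-\int f_2^2$ and $-(\int f_2)^2$.

For the cubic part, the decomposition $\mathcal Tg=ug(s)+S$ gives
$$\tilde J(t):=\int_0^t(\mathcal Tg)^2g'(s)\,ds=\int_0^tg(s)^2\{-\tfrac43ug(s)-2ug(t)+6\Delta\}\,ds+2g^2K-2gg_1^2 .$$
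Therefore
$$-2\int\bar t\tilde J=\int g^2\Big\{\tfrac49\bar s^3g+6\bar s^2g_1+12\bar sg_2-20\int_s^1g_2\Big\}+\tfrac43\int g_1^3 .$$
Adding the mirror image gives the cubic terms of (A4).

Finally, write $\mathcal Tg=tg(s)-sg(t)+\eta(t)-\eta(s)$ with $\eta=sg-2g_1$. The quartic part is $-\frac12$ times the integral of $(\mathcal Tg)^2g'(s)g'(t)$ over the whole unit square. Since $\int sg'=0$ and $\int g^kg'=0$ for $k\ge0$, it equals
$$\Big(\int sgg'\Big)^2+\Big(\int\eta g'\Big)^2=\tfrac14N^2+\tfrac94N^2=\tfrac52N^2 .$$
∎
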